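# The Price of Double Robustness in Continuous Time: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly robust estimator should be accurate when either of two nuisance estimates is, without being told which. We ask what this costs when censoring and covariates evolve in continuous time. Suppose that either the outcome regression process is within $\varepsilon$ of the truth or the weight process is within $\delta$, in $L^2$ supremum norm. We show that the minimax error for a mean is of order $\varepsilon+\sqrt\delta+n^{-1/2}$. Two conditions that each allow the rate $n^{-1/2}$ therefore allow only $n^{-1/4}$ when it is unknown which holds. More generally, we determine the best doubly robust remainder in terms of the supremum and total variation errors of both nuisance processes. It is the minimum of two known product bounds and a new term, the geometric mean of the two errors of the weight process. The usual estimator does not attain this remainder. We construct one that does, without knowledge of the errors, and that remains asymptotically normal under product-rate conditions.

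## 1. Introduction

Doubly robust estimators combine an outcome regression with inverse probability weights (Robins and Rotnitzky, 1992; Bang and Robins, 2005). Without time structure, their bias is bounded by the product of the two nuisance errors. Up to constants, they then do as well as a statistician who knows which nuisance estimate to trust. The product bound is also optimal among methods that rely only on nuisance error rates (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025).

Ying (2023) studied the continuous-time version, in which a regression process $H$ is integrated against a weight process $Q$. The bias becomes the expected Stieltjes integral of one error against the other. He observed that the natural product bound measures one of the two errors in total variation, a norm in which step-function estimators typically do not converge. His theory of rate double robustness therefore assumes that the integral is small. His theory of model double robustness assumes that the limits of both estimators have finite total variation.

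Related work likewise assumes a bound on the integral, or secures one through further regularity (Rytgaard, Gerds and van der Laan, 2022; Wang, Ying and Xu, 2024; Westling et al., 2024; Escanciano and Gazzei, 2026). Recent improvements on the product bound concern problems without time structure and use additional information, such as smoothness or the complexity of a function class (Bonvini et al., 2024; Gu et al., 2026).

In this paper we ask a question that, to our knowledge, has not been posed. *When the nuisance processes are accurate in Ying's norms, is it still free not to know which one is accurate?* It is not. With time-dependent covariates, a uniform error $\delta$ in the weights costs $\delta$ if one knows to trust them, and $\sqrt\delta$ otherwise. We prove this by finding the optimal remainder as a function of all four norms, with upper and lower bounds that match up to constants. The upper bound needs no smoothness, Markov or variation condition on the regression process.

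Section 2 gives the model and explains the square root. Section 3 constructs the estimator. Section 4 gives the lower bounds and the resulting minimax rates. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Continuous-Time Doubly Robust Estimating Functions

### 2.1 Model and Nuisance Errors

Let $L$ be a càdlàg covariate process on $[0,1]$, which may include baseline covariates and event indicators. Let $Y\in[0,1]$ be a function of its path, and let $C\in(0,1]\cup\{\infty\}$ be a censoring time. We observe $n\ge2$ independent copies of $\mathcal O=(C,\{L(t):t<C\})$. The filtration is that of the observed data, with the usual conditions.

Fix $\kappa\in(0,1)$. A *regression process* is an adapted càdlàg process with values in $[0,1]$. A *weight process* has the form $Q'(t)=1(C>t)/G'(t)$, where $G'$ is predictable, càdlàg and nonincreasing, with $G'(0)=1$ and $G'\ge\kappa$. All laws considered below satisfy the following assumption.

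**Assumption 1 (Martingale structure).** There are a regression process $H$ and a weight process $Q(t)=1(C>t)/G(t)$ that are both martingales. Moreover, $H(1)=Y$ when $C=\infty$, and $H(t)=H(C-)$ for $t\ge C$.

The parameter is $\theta=\theta(P)=E\{H(0)\}$. For a regression process $g$ and a weight process $Q'$, the estimating function of Ying (2023) is $\Xi(g,Q')-\theta$, where
$$
\Xi(g,Q')=YQ'(1)-\int_{(0,1]}g(t-)\,dQ'(t).
$$
As recalled in Appendix A.1, it is doubly robust:
$$
E\{\Xi(g,Q)\}=E\{\Xi(H,Q')\}=\theta. \tag{1}
$$

We are given a regression process $\hat H$ and a weight process $\hat Q(t)=1(C>t)/\hat G(t)$. We treat them as fixed functions of $\mathcal O$, as when they are trained on an independent sample. Write $V(f)$ for the variation of $f$ on $[0,1]$, and use Ying's norms
$$
\|f\|_{\sup,2}=\big\|\sup_t|f(t)|\big\|_2,\qquad \|f\|_{\mathrm{TV},2}=\big\||f(0)|+V(f)\big\|_2 .
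$$
The four nuisance errors under $P$ are
$$
\begin{aligned}
\varepsilon_P&=\|\hat H-H\|_{\sup,2}, & u_P&=\|\hat H-H\|_{\mathrm{TV},2},\\
\delta_P&=\|\hat Q-Q\|_{\sup,2}, & v_P&=\|\hat Q-Q\|_{\mathrm{TV},2}.
\end{aligned}
$$
Every weight process starts at $1$ and has variation at most $2/\kappa$. Hence $\delta_P\le v_P\le4/\kappa$ and $|\Xi|\le3/\kappa$. The error $u_P$ may be infinite, and we set $\infty\cdot0=0$.

Call $r=(\varepsilon,u,\delta,v)$ *admissible* if $0<\varepsilon\le1$, $0<u\le\infty$ and $0<\delta\le v\le1$. Let $\mathcal P(r)$ be the set of laws whose four errors are at most these numbers. Throughout, $c_\kappa$ and $A_\kappa$ denote positive constants that depend only on $\kappa$.

### 2.2 Examples

**Example 1 (Informative right censoring).** Suppose that $P(C>t\mid L)=G(t)\ge\kappa$, where $G$ is predictable from the covariate history $\bar L$. Then Assumption 1 holds with $H(t)=E\{Y\mid\bar L(t)\}$ for $t<C$, and $\theta=E(Y)$. Survival probabilities and restricted mean survival times are of this form.

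**Example 2 (Sustained treatment).** Let $C$ be the first time that a patient departs from a prescribed treatment. Under sequential exchangeability and positivity, Example 1 applies, and $\theta$ is the mean outcome had everyone adhered.

In both examples, $u_P$ is typically infinite when a covariate diffuses. Also, $v_P$ does not tend to zero when a step function $\hat G$ estimates a continuous, nonconstant $G$.

### 2.3 Why should a square root appear?

The usual estimator is the sample mean of $\Xi(\hat H,\hat Q)$. Its worst-case bias is given by the two product bounds discussed by Ying (2023).

**Proposition 1.** *For every law,*
$$
|E\{\Xi(\hat H,\hat Q)\}-\theta|\le\min(\varepsilon_Pv_P,\,2u_P\delta_P).
$$
*For every admissible $r$, there are $\hat H$, $\hat Q$ and $P\in\mathcal P(r)$ for which this bias is at least $c_\kappa\min(\varepsilon v,u\delta)$.*

Taking $\varepsilon=v=1$ and $u=\infty$ shows that the bias can stay bounded away from zero however small $\delta$ is.

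These bounds ignore the regularity that $H$ has as a martingale. A bounded martingale can be followed to within $\mu$ by a step process with variation of order $1/\mu$ (Pisier and Xu, 1988; Mirek, Stein and Zorin-Kranich, 2020). If $\hat H$ had this property, we could split it into the step process and a remainder, and bound the bias by a multiple of
$$
\delta_P/\mu+\mu v_P .
$$
The best $\mu$ gives the order $\sqrt{\delta_Pv_P}$. Interpolation of this kind goes back to Young (1936); see Dudley and Norvaiša (1999) for statistical uses.

A wrong $\hat H$ need not have this property, but the property can be checked from data. If it fails at scale $\mu$, then $\hat H$ is already wrong by at least a multiple of $\mu$. Coarsening $\hat H$ at that scale therefore does not change the order of its error. The next section turns this observation into an estimator.

## 3. An Estimator with the Optimal Remainder

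### 3.1 Estimator Construction

For $\mu\in(0,1]$ and a càdlàg path $x:[0,1]\to[0,1]$, define a step function $\Phi_\mu x$ as follows. Start with $t_0=0$ and tolerance $\lambda_0=\mu^2$. Given $t_k$ and $\lambda_k$, set
$$
\begin{aligned}
t_{k+1}&=\inf\{t\in(t_k,1]:|x(t)-x(t_k)|\ge\lambda_k\},\\
\lambda_{k+1}&=\lambda_k+\mu^2|x(t_{k+1})-x(t_k)|.
\end{aligned}
$$
If the set is empty, put $t_{k+1}=\infty$ and stop. Let $\Phi_\mu x=x(t_k)$ on $[t_k,t_{k+1})\cap[0,1]$.

Thus $\Phi_\mu x$ holds its value until $x$ has moved by the current tolerance, and the tolerance grows with the distance travelled. There are finitely many updates, and the map does not look ahead. The final tolerance is
$$
\ell_\mu(x)=\mu^2\{1+V(\Phi_\mu x)\}.
$$

Let $J=\lceil\log_2\sqrt n\rceil$. For $0\le j\le J$, write
$$
\mu_j=2^{-j},\qquad H_j=\Phi_{\mu_j}\hat H,\qquad \ell_j=\ell_{\mu_j}(\hat H).
$$
Each $H_j$ is a regression process. Split the sample into folds $\mathcal I_1$ and $\mathcal I_2$ whose sizes differ by at most one. For $l=1,2$, proceed as follows.

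1. Compute the root mean square $\hat z_j$ of $\ell_j$ over the subjects outside $\mathcal I_l$.
2. Say that level $j$ *passes* if $\hat z_j\le11\mu_j$. Level $0$ always passes, by Lemma 2 in the Appendix.
3. If every level passes, set $\tilde H^{(-l)}=\hat H$. If the first failure is at level $k+1$, set $\tilde H^{(-l)}=H_k$.

This selection rule is in the spirit of Lepski (1990). The estimator is
$$
\hat\theta=\frac1n\sum_{l=1}^2\sum_{i\in\mathcal I_l}\Xi_i(\tilde H^{(-l)},\hat Q).
$$
It uses neither $\kappa$ nor any of the four errors.

### 3.2 Main Result

Define
$$
\rho(\varepsilon,u,\delta,v)=\min\{\varepsilon v,\ u\delta,\ \sqrt{\delta v}\}.
$$

**Theorem 1.** *Under Assumption 1, for all $\hat H$, $\hat Q$ and $n\ge2$,*
$$
E|\hat\theta-\theta|\le60\,\rho(\varepsilon_P,u_P,\delta_P,v_P)+A_\kappa n^{-1/2}. \tag{2}
$$
*Suppose further that $P$ is fixed and that $\hat H,\hat Q$ vary with $n$ so that $\varepsilon_P\to0$, $\delta_P\to0$ and $\min(\varepsilon_Pv_P,u_P\delta_P)=o(n^{-1/2})$. Then*
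$$
\hat\theta=\frac1n\sum_{i=1}^n\Xi_i(H,Q)+o_p(n^{-1/2}),
$$
*and $\sqrt n(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,\operatorname{Var}\{\Xi(H,Q)\})$.*

### 3.3 Discussion and Implications

Since $v_P\le4/\kappa$, Theorem 1 gives
$$
E|\hat\theta-\theta|\le A_\kappa\{\min(\varepsilon_P,\sqrt{\delta_P})+n^{-1/2}\}.
$$
Uniform consistency of either nuisance estimate therefore suffices for consistency of $\hat\theta$. The other estimate need not converge, and neither $H$ nor $\hat H$ needs finite variation. By Proposition 1, the usual estimator has no such guarantee.

The second part of the theorem shows that this protection costs no asymptotic variance. When both nuisance estimates are consistent and a product bound makes the bias negligible, $\hat\theta$ is asymptotically equivalent to the estimator that uses the true $H$ and $Q$.

## 4. The Price of Model Double Robustness

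### 4.1 Main Results

The weighted mean $n^{-1}\sum_iY_i\hat Q_i(1)$ has bias at most $\delta_P$, which can be far smaller than $\sqrt{\delta_Pv_P}$. The next result shows that an estimator cannot retain this accuracy if it must also work when $\hat H$ is correct. It is a constrained risk bound of the type introduced by Brown and Low (1996).

**Theorem 2.** *For every admissible $r$, there are $\hat H$, $\hat Q$ and a law $P_0$ under which $\hat H=H$, such that for every $n$ and every estimator $\check\theta$,*
$$
E_{P_0}|\check\theta-\theta(P_0)|+\sup_{P\in\mathcal P(r)}E_P|\check\theta-\theta(P)|\ge c_\kappa\,\rho(r).
$$

The estimator in Theorem 2 may depend on $r$, $\hat H$, $\hat Q$ and $P_0$. Consequently, $\rho$ is optimal in (2). Any valid replacement that is nondecreasing in the errors and vanishes when $\hat H=H$ is at least a constant multiple of $\rho$ at every admissible $r$.

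To express model double robustness as a minimax problem, define
$$
\mathcal R_n(\varepsilon,\delta)=\sup_{\hat H,\hat Q}\ \inf_{\check\theta}\ \sup_{P:\ \varepsilon_P\le\varepsilon\text{ or }\delta_P\le\delta}E_P|\check\theta-\theta(P)|.
$$
Define $\mathcal R_{n,K}$ in the same way when censoring can occur only at $K$ given times in $(0,1)$, and $G$ and $\hat G$ change only at those times.

**Corollary 1.** *For all $\varepsilon,\delta\in[0,1]$ and $n,K\ge2$, with constants depending only on $\kappa$,*
$$
\begin{aligned}
\mathcal R_n(\varepsilon,\delta)&\asymp\varepsilon+\sqrt\delta+n^{-1/2},\\
\mathcal R_{n,K}(\varepsilon,\delta)&\asymp\varepsilon+\min(\sqrt K\,\delta,\sqrt\delta)+n^{-1/2}.
\end{aligned}
$$

The law $P_0$ in Theorem 2 depends on $r$. The square root is also forced by accuracy at a single, very regular law. Put $\gamma=\kappa^2(1-\kappa)/4$. Under $P_\circ$, let a uniform baseline covariate $X$, a standard Brownian marker $W$ and an exponential censoring time of rate $\gamma$ be independent. Censoring times beyond $1$ are recorded as $\infty$. At time $1$, a Bernoulli outcome $Y$ is drawn with mean $\{1+\sin W(1)\}/2$.

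**Theorem 3.** *Let $\hat H$ be the true regression process of $P_\circ$. For every $\delta\in(0,1]$, there is a $\hat Q$, with $\hat G$ a step function, such that for every $n$ and every estimator $\check\theta$,*
$$
E_{P_\circ}|\check\theta-\theta(P_\circ)|+\sup_{P:\ \delta_P\le\delta}E_P|\check\theta-\theta(P)|\ge c_\kappa\sqrt\delta .
$$
*The supremum may be restricted to laws whose censoring hazard is at most $2\gamma$ and for which $\hat G$, before censoring, is the true $G$ sampled on a regular grid.*

### 4.2 Discussion and Implications

Take $\varepsilon=\delta=n^{-1/2}$. If we know that $\varepsilon_P\le\varepsilon$, the sample mean of $\hat H(0)$ has error of order $n^{-1/2}$. If we know that $\delta_P\le\delta$, so does the weighted mean. If we know only that one of the two holds, the best guarantee is $n^{-1/4}$. By Theorem 3, this remains so with bounded hazards, even when the only error in $\hat G$ comes from discretizing time.

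Corollary 1 also measures the gap between discrete and continuous time to which Ying (2023) drew attention. With $K$ censoring times, the weight error is inflated by the factor $\min(K,1/\delta)^{1/2}$. An analysis with $K$ fixed absorbs this factor into a constant.

Time-dependent covariates are what create the loss. Suppose that $Y=1(T>1)$ for an event time $T$, that all other covariates are measured at baseline, and that $\hat H$ comes from a fitted conditional survival curve. Then $H$ and $\hat H$ each have variation at most $2$. Hence $u_P\le5$, and the remainder is linear in $\delta_P$.

## 5. Discussion

We have determined, up to constants, what supremum and total variation errors can guarantee for doubly robust estimation under continuous-time censoring. The martingale property of the true regression process gives protection that the usual estimator does not use. That protection stops at the geometric mean of the two weight errors.

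The lower bounds are worst-case statements about these norms. They do not conflict with the pointwise theory of Ying (2023), which assumes asymptotic linearity and limits of finite variation. A particular learner may have structure that yields a smaller bias than its error norms can certify.

We have assumed bounded outcomes and strict positivity, and have not optimized the numerical constants. We do not treat proximal estimating functions, whose bridge processes need not be martingales.

## Appendix A. Proofs

### A.1 Preliminary Lemmas

We first verify (1). Since $YQ'(1)=H(1)Q'(1)$, integration by parts gives
$$
\Xi(H,Q')=H(0)+\int Q'(t-)\,dH(t)+[H,Q'](1)=H(0)+\int\frac{dH(t)}{G'(t)} .
$$
The second equality uses that $H$ does not move at or after $C$. It also uses $[H,A]=\int\Delta A\,dH$ for predictable $A$ of finite variation (Jacod and Shiryaev, 2003, Proposition I.4.49). The integrand $1/G'$ is bounded and predictable, so $E\{\Xi(H,Q')\}=\theta$. Since $Q$ is a bounded martingale, $E\{\Xi(g,Q)\}=E\{YQ(1)\}$ for every $g$. Taking $g=H$ shows that this value is $\theta$.

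Write $D=\hat Q-Q$ and $B(g)=E\{\Xi(g,\hat Q)\}-\theta$. In Sections A.1 and A.2 we drop the subscript $P$ from the four errors.

**Lemma 1.** *For regression processes $g$ and $g'$,*
$$
|B(g)-B(g')|\le v\,\|g-g'\|_{\sup,2},\qquad |B(g)|\le\delta\,\|1+V(g)\|_2 .
$$
*Moreover, $B(H)=0$ and $|B(\hat H)|\le\min(\varepsilon v,2u\delta)$.*

*Proof.* By (1), $B(H)=0$ and
$$
B(g)=E\Big\{YD(1)-\int g(t-)\,dD(t)\Big\}. \tag{3}
$$
The first inequality follows from the Cauchy–Schwarz inequality, and it gives $|B(\hat H)|\le\varepsilon v$.

If $V(g)<\infty$, integration by parts and $D(0)=0$ give
$$
\begin{aligned}
\Big|YD(1)-\int g(t-)\,dD(t)\Big|&=\Big|\{Y-g(1)\}D(1)+\int D\,dg\Big|\\
&\le\{1+V(g)\}\sup_t|D(t)| .
\end{aligned}\tag{4}
$$
This proves the second inequality.

Finally, let $f=\hat H-H$. Then $B(\hat H)=-E\int f(t-)\,dD(t)$. Integration by parts bounds the absolute value of this integral by $2\{|f(0)|+V(f)\}\sup_t|D(t)|$. ∎

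**Lemma 2.** *For every càdlàg $x:[0,1]\to[0,1]$, we have $\sup_t|x-\Phi_\mu x|\le\ell_\mu(x)\le2$. For every $g:[0,1]\to\mathbb R$,*
$$
\ell_\mu(x)\le\mu^2+4\sup_t|x-g|+2\mu^2V(g).
$$

*Proof.* The approximation error never exceeds the current tolerance, which increases to $\ell_\mu(x)$. An update requires $\lambda_k\le1$ and raises the tolerance by at most $\mu^2\le1$. This proves the first claim.

Let $e=\sup_t|x-g|$. If no tolerance exceeds $4e$, there is nothing more to prove. Otherwise, let $k_*$ be the first index with $\lambda_{k_*}>4e$, so that $\lambda_{k_*}\le4e+\mu^2$. By right continuity, each update with $k\ge k_*$ has $|x(t_{k+1})-x(t_k)|\ge\lambda_k>4e$. Hence
$$
|g(t_{k+1})-g(t_k)|\ge|x(t_{k+1})-x(t_k)|-2e\ge\tfrac12|x(t_{k+1})-x(t_k)|.
$$
Summing over these updates gives $\ell_\mu(x)-\lambda_{k_*}\le2\mu^2V(g)$. ∎

The next lemma is the martingale approximation of Pisier and Xu (1988). The stopping argument follows Mirek, Stein and Zorin-Kranich (2020, Theorem 3.3). We include it to obtain an explicit constant.

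**Lemma 3.** *For each $\mu\in(0,1]$, there are a regression process $g_\mu$ and a random variable $S_\mu\ge0$ such that*
$$
\sup_t|H-g_\mu|\le\mu,\qquad V(g_\mu)\le S_\mu/\mu,\qquad E(S_\mu^2)\le3/8 .
$$
*Moreover, $E(S_\mu^4)$ is bounded by an absolute constant.*

*Proof.* Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|H-H(\tau_k)|\ge\mu$, or $\infty$ if there is none. Put $g_\mu=H(\tau_k)$ on $[\tau_k,\tau_{k+1})$. Define
$$
d_k=H(\tau_k\wedge1)-H(\tau_{k-1}\wedge1),\qquad S_\mu=\sum_{k\ge1}d_k^2.
$$
Each jump of $g_\mu$ is some $d_k$ with $|d_k|\ge\mu$. This gives the two pathwise bounds.

By optional sampling, the $d_k$ are the differences of a martingale with values in $[0,1]$. Thus $E(S_\mu)\le1/4$, and the conditional mean of $\sum_{j>k}d_j^2$ at time $\tau_k\wedge1$ is at most $1/4$. Therefore
$$
E(S_\mu^2)=\sum_kE(d_k^4)+2\sum_kE\Big(d_k^2\sum_{j>k}d_j^2\Big)\le\tfrac32E(S_\mu)\le\tfrac38 .
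$$
Burkholder's square function inequality bounds $E(S_\mu^4)$ by an absolute constant times $E|H(1)-H(0)|^8\le1$. ∎

### A.2 Proof of Theorem 1

Fix a fold and write $\tilde H=\tilde H^{(-l)}$. Let $m\ge n/3$ be the size of the sample used to select it. Biases and population norms involving $\tilde H$ are computed conditionally on that sample.

Put $z_j=\|\ell_j\|_2$. Lemmas 1 and 2 give
$$
\|H_j-\hat H\|_{\sup,2}\le z_j,\qquad |B(H_j)|\le\delta z_j/\mu_j^2. \tag{5}
$$
Let $k$ be the largest index such that levels $0,\dots,k$ all pass. Then $\tilde H=H_k$ if $k<J$, and $\tilde H=\hat H$ if $k=J$.

*Step 1: the product bounds.* Apply Lemma 2 to $x=\hat H$, first with $g=g_{\mu_j}$ and then with $g=g_{\mu_j}+\hat H-H$. Pathwise,
$$
\ell_j\le5\mu_j+2\mu_jS_{\mu_j}+\min\Big\{4\sup_t|\hat H-H|,\ 2\mu_j^2V(\hat H-H)\Big\}. \tag{6}
$$
Consequently,
$$
z_j\le7\mu_j+\min(4\varepsilon,2\mu_j^2u). \tag{7}
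$$

Let $\hat\varepsilon$ and $\hat u$ be the root mean squares of $\sup_t|\hat H-H|$ and $V(\hat H-H)$ over the selection sample. By Jensen's inequality, $E\hat\varepsilon\le\varepsilon$ and $E\hat u\le u$. Let $\Omega_0$ be the event that the mean of $S_{\mu_j}^2$ over this sample is at most $1$ for every $j\le J$. Lemma 3 and Chebyshev's inequality give $P(\Omega_0^c)=O\{(J+1)/m\}$, with an absolute constant.

On $\Omega_0$, (6) yields
$$
\hat z_j\le7\mu_j+\min(4\hat\varepsilon,2\mu_j^2\hat u).
$$
A failure at level $k+1$ then forces $\mu_k<2\hat\varepsilon$ and $1/\mu_k<\hat u/4$. Combining this with (5) and (7) gives, on $\Omega_0$,
$$
\|\tilde H-H\|_{\sup,2}\le5\varepsilon+14\hat\varepsilon,\qquad |B(\tilde H)|\le2\delta(u+\hat u). \tag{8}
$$
Both inequalities also hold when no level fails, by Lemma 1. Since $|B(\tilde H)|\le v\|\tilde H-H\|_{\sup,2}$ and $|B(\tilde H)|\le4/\kappa$, we obtain
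$$
E|B(\tilde H)|\le\min(19\varepsilon v,4u\delta)+A_\kappa\frac{\log n}{n}. \tag{9}
$$

*Step 2: from sample norms to population norms.* Since $0<\ell_j\le2$,
$$
E(z_j-\hat z_j)^2\le\frac{E(z_j^2-\hat z_j^2)^2}{z_j^2}\le\frac{E(\ell_j^4)}{mz_j^2}\le\frac4m .
$$
Let $\zeta=\max_{j\le J}(z_j-\hat z_j-\mu_j)_+$. The inequality $(y-\mu)_+\le y^2/(4\mu)$ gives
$$
E\zeta\le\sum_{j=0}^J\frac{2^j}{m}\le\frac{12}{\sqrt n}.
$$
Every level $j\le k$ satisfies $z_j\le12\mu_j+\zeta$.

*Step 3: the geometric mean.* If $\delta=0$, every bias vanishes. Otherwise, let $\eta=\sqrt{\delta/v}\le1$, and let $i$ be the largest index at most $k$ with $\mu_i\ge\eta$. By (5),
$$
|B(H_i)|\le\frac{12\delta}{\eta}+\frac{\delta\zeta}{\eta^2}=12\sqrt{\delta v}+v\zeta .
$$
If $i=k<J$, then $\tilde H=H_i$. In the remaining cases $i<k$ or $i=J$, so $\mu_i\le2\eta+\mu_J$. Both $\tilde H$ and $H_i$ lie within $12\mu_i+\zeta$ of $\hat H$ in $\|\cdot\|_{\sup,2}$. Lemma 1 then gives
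$$
|B(\tilde H)-B(H_i)|\le v(48\eta+24\mu_J+2\zeta).
$$
In all cases, $|B(\tilde H)|\le60\sqrt{\delta v}+v(24\mu_J+3\zeta)$. Hence
$$
E|B(\tilde H)|\le60\sqrt{\delta v}+A_\kappa n^{-1/2}. \tag{10}
$$

Given the selection sample, the terms $\Xi(\tilde H,\hat Q)$ in the evaluation fold are independent and bounded by $3/\kappa$, with mean $\theta+B(\tilde H)$. Applying (9) and (10) to both folds proves (2).

*Step 4: asymptotic linearity.* Under the additional conditions, (9) gives $B(\tilde H)=o_p(n^{-1/2})$. By (8),
$$
\|\Xi(\tilde H,\hat Q)-\Xi(H,\hat Q)\|_2\le(2/\kappa)\|\tilde H-H\|_{\sup,2}=o_p(1).
$$
For any fixed $\mu$, Lemma 3 and (4) give
$$
|\Xi(H,\hat Q)-\Xi(H,Q)|\le4\mu/\kappa+(1+S_\mu/\mu)\sup_t|D(t)|.
$$
The last term tends to zero in $L^2$ by dominated convergence, since $\sup_t|D(t)|$ is bounded and $\delta\to0$. As $\mu$ is arbitrary, $\|\Xi(\tilde H,\hat Q)-\Xi(H,Q)\|_2=o_p(1)$.

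Chebyshev's inequality, applied conditionally in each fold, now gives the stated expansion. The central limit theorem completes the proof. ∎

### A.3 Proof of Theorem 2

We use the familiar device of hiding random parameters in the cells of a baseline covariate, as in Robins and Ritov (1997).

**Lemma 4.** *Let $(P_\sigma)$ be a finite family of laws whose observed-data distributions average to that of $P_0$. Let $\bar\theta$ be the average of the $\theta(P_\sigma)$. Add a baseline covariate $X$, uniform on $[0,1]$ and independent of everything else under $P_0$. Let $\mathcal M$ consist of the laws under which the conditional law given $X$ is always one of the $P_\sigma$. Then every estimator satisfies*
$$
E_{P_0}|\check\theta-\theta(P_0)|+\sup_{P\in\mathcal M}E_P|\check\theta-\theta(P)|\ge|\theta(P_0)-\bar\theta|.
$$

*Proof.* Divide $[0,1]$ into $M$ equal cells, and assign an independent, uniformly distributed $\sigma$ to each. This gives a random $P\in\mathcal M$ with $E|\theta(P)-\bar\theta|\le M^{-1/2}$.

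On the event that no two subjects share a cell, the resulting mixture distribution of the sample coincides with its distribution under $P_0$. This event has probability at least $1-n^2/M$. By the triangle inequality, the left side of the claim is at least
$$
(1-n^2/M)|\theta(P_0)-\bar\theta|-M^{-1/2}.
$$
Let $M\to\infty$. ∎

*Step 1: the laws.* Recall that $\gamma=\kappa^2(1-\kappa)/4$, and set
$$
N=\lfloor v/\delta\rfloor,\qquad\beta=\gamma\delta,\qquad q=1-\beta,\qquad\alpha=\min\Big\{\frac\varepsilon2,\frac{u}{8N},\frac1{\sqrt N}\Big\}.
$$
Then $N\ge v/(2\delta)$ and $N\beta\le\gamma v\le\gamma$. Divide $[0,1)$ into $N$ consecutive blocks, and choose times $t_{k1}<t_{k2}<t_{k3}<t_{k4}$ in the interior of block $k$.

Under every law below, a marker $W$ starts at $0$ and makes one jump $\xi_k=\pm1$ in each block. At time $1$, a Bernoulli outcome $Y$ is drawn with mean $\{1+\sin(\alpha W(1))\}/2$. Censoring occurs only at the times $t_{k2}$ and $t_{k4}$.

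For $\sigma\in\{-1,1\}^N$, define $P_\sigma$ as follows.

- The $\xi_k$ are independent fair signs.
- The jump in block $k$ occurs at $t_{k1}$ if $\xi_k=-\sigma_k$, and at $t_{k3}$ if $\xi_k=\sigma_k$.
- Independently of $(W,Y)$, a subject still under observation escapes censoring with probability $q(1+\sigma_k\beta)$ at $t_{k2}$, and with probability $q/(1+\sigma_k\beta)$ at $t_{k4}$.

Define $P_0$ as follows.

- Independently across blocks, the marker jumps by $\pm1$ at $t_{k1}$ with probability $1/4$ each, or by $\pm1$ at $t_{k3}$ with probability $(1\pm\beta)/4$.
- Once the jump has occurred, set $\sigma_k=-\xi_k$ if it came at $t_{k1}$, and $\sigma_k=\xi_k$ if it came at $t_{k3}$.
- The escape probabilities are as above, except that the one at $t_{k2}$ is $q$ if the jump has not yet occurred.

All escape probabilities depend only on the past and lie in $[q^2,1]$. Since $q^{4N}\ge1-4N\beta\ge\kappa$, these laws satisfy Assumption 1.

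Let $\hat H$ be the regression process of $P_0$. Let $\hat G$ use escape probability $q$ at every censoring time.

*Step 2: the observed laws average to $P_0$.* Under $P_\sigma$, the probability of an observation is a product over the blocks that the subject enters, times a factor for $Y$ if it is observed. The factor for block $k$ involves $\sigma$ only through $\sigma_k$, so we may average block by block. For a subject entering block $k$, the averages are:

| Observation in block $k$ | Probability averaged over $\sigma_k$ |
|---|---|
| Jump $\xi$ at $t_{k1}$ | $1/4$ |
| No jump at $t_{k1}$, then censoring at $t_{k2}$ | $(1-q)/2$ |
| No censoring at $t_{k2}$, then jump $\xi$ at $t_{k3}$ | $q(1+\xi\beta)/4$ |

These are the probabilities under $P_0$. In the first and third rows the jump determines $\sigma_k$, so the rest of the block also has the same conditional law as under $P_0$.

*Step 3: the errors under $P_\sigma$.* We have $G/\hat G=1+\sigma_k\beta$ on $[t_{k2},t_{k4})$, and $G=\hat G$ elsewhere. Thus $D$ is constant on each of these $N$ intervals and vanishes outside them. It follows that
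$$
\sup_t|D(t)|\le\beta/\kappa\le\delta,\qquad V(D)\le2N\beta/\kappa\le v .
$$

For $t<C$ in block $k$, both $H(t)$ and $\hat H(t)$ have the form
$$
\tfrac12+\tfrac12\operatorname{Im}\big\{e^{\mathrm i\alpha(\xi_1+\dots+\xi_{k-1})}\,\chi(t)\,\phi^{N-k}\big\}.
$$
Here $\chi(t)$ is the conditional mean of $e^{\mathrm i\alpha\xi_k}$ under the relevant law, so $\chi(t)=\cos\alpha+\mathrm iw\sin\alpha$ for some $|w|\le1$. The unconditional mean $\phi$ equals $\cos\alpha$ for $H$, and for $\hat H$ it equals
$$
\phi_0=\cos\alpha+\mathrm i(\beta/2)\sin\alpha .
$$
All factors have modulus at most $1$. Therefore
$$
\sup_t|\hat H-H|\le\tfrac12(2\alpha+N\alpha\beta/2)\le2\alpha\le\varepsilon .
$$

Before time $1$, each process changes only at the times $t_{k1}$ and $t_{k3}$, by at most $\alpha$ each time. At time $1$, their difference either vanishes or is unchanged. Hence
$$
|\hat H(0)-H(0)|+V(\hat H-H)\le2\alpha+4N\alpha+2\alpha\le8N\alpha\le u .
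$$
These bounds are pathwise, so the class $\mathcal M$ of Lemma 4 is contained in $\mathcal P(r)$.

*Step 4: separation.* By symmetry, $\theta(P_\sigma)=1/2$ for every $\sigma$. On the other hand, $\theta(P_0)=1/2+\operatorname{Im}(\phi_0^N)/2$.

Since $N\alpha^2\le1$, we have $|\phi_0|^N\ge(1-\alpha^2/2)^N\ge1/2$. Also,
$$
\arg\phi_0=\arctan\{(\beta/2)\tan\alpha\}\in[\alpha\beta/4,\ \alpha\beta],\qquad N\alpha\beta\le1 .
$$
Using $\sin y\ge y/2$ on $[0,1]$, we obtain
$$
\theta(P_0)-\frac12\ge\frac{N\alpha\beta}{32}=\frac\gamma{32}\min\Big\{\frac{N\delta\varepsilon}2,\frac{u\delta}8,\sqrt N\,\delta\Big\}\ge\frac{\gamma}{256}\,\rho(r).
$$
Lemma 4 completes the proof. ∎

### A.4 Proof of Proposition 1

The upper bound is part of Lemma 1. For the lower bound, use $P_\sigma$ and $\hat Q$ from Section A.3, with every $\sigma_k=1$ and with $\alpha=0$. Then $H=1/2$ before time $1$. Put
$$
a=\tfrac12\min(\varepsilon,u/N),\qquad\hat H=H+a\sum_{k=1}^N1_{[t_{k2},t_{k4})}.
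$$
The law belongs to $\mathcal P(r)$. Since $D(t_{k4})=0$ and $E\{D(t_{k2})\}=\beta$, equation (3) and $B(H)=0$ give
$$
B(\hat H)=aN\beta\ge(\gamma/4)\min(\varepsilon v,u\delta).\qquad∎
$$

### A.5 Proof of Corollary 1

The upper bounds follow from (2) and $v_P\le4/\kappa$. With $K$ censoring times, $D$ changes only at those times, so we also have $v_P\le2K\delta_P$.

For the lower bounds, it suffices to obtain each nonzero term separately.

- For $\varepsilon$, apply Theorem 2 with $r=(\varepsilon,\infty,1,1)$.
- For $\sqrt\delta$, apply it with $r=(1,\infty,\delta,1)$.
- For $\min(\sqrt K\,\delta,\sqrt\delta)$, apply it with $r=(1,\infty,\delta,\min(1,K\delta/2))$.

In each case, $P_0$ and $\mathcal P(r)$ belong to the union over which the risk is maximized. The first and third constructions use $2N\le K$ censoring times, which can be chosen among the $K$ given times.

Finally, without censoring and with $\hat Q\equiv1$, the union contains the problem of estimating a Bernoulli mean. This gives the term $n^{-1/2}$. ∎

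### A.6 Proof of Theorem 3

Let $N=\lceil N_0/\delta\rceil$, where $N_0\ge1$ will depend only on $\kappa$. Divide $[0,1]$ into $N$ equal blocks, each with two halves of length $h=1/(2N)$. Put
$$
q=e^{-\gamma h},\qquad\beta=(e^{\gamma h}-1)/2\le1/4 .
$$
Let $Z_k$ be the increment of $W$ over the second half of block $k$. For $Z\sim\mathcal N(0,h)$, choose $z_*$ so that $P(Z>z_*)=(1+\beta)/2$, and write $s(z)=\operatorname{sign}(z-z_*)$.

*Step 1: the laws.* Under $P_\sigma$, the marker is Brownian motion conditioned on $s(Z_k)=\sigma_k$ for every $k$. The conditional law of $Y$ is unchanged, and censoring is independent of $(W,Y)$.

For a subject entering block $k$, the censoring density at elapsed time $t\le h$ is $(1-\sigma_k/2)\gamma e^{-\gamma t}$. The subject therefore completes the first half with probability $q(1+\sigma_k\beta)$. In the second half, the hazard is $\gamma$. The hazard never exceeds $3\gamma/\{2(1-\beta)\}\le2\gamma$. Hence $G\ge1-2\gamma\ge\kappa$, and Assumption 1 holds.

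*Step 2: the observed laws average to $P_\circ$.* As in Section A.3, we may average block by block. In the first half of a block, the marker increments are Brownian and the average censoring density is $\gamma e^{-\gamma t}$.

Among subjects who complete that half, $\sigma_k=\pm1$ has conditional probability $(1\pm\beta)/2$. These are the Brownian probabilities of $s(Z_k)=\pm1$. Mixing the two conditioned laws with these weights restores Brownian motion in the second half, where the censoring hazard is already $\gamma$.

*Step 3: the weight error.* Define
$$
\hat G(t)=\prod_{k\ge1:\ k/N\le t\wedge C}q^2\{1+s(Z_k)\beta\}.
$$
This process is nonincreasing and at least $\kappa$. It is predictable because $W$ is continuous. Under $P_\sigma$, it equals $G(\lfloor Nt\rfloor/N)$ for $t<C$. Therefore
$$
\sup_t|D(t)|\le\frac{2\gamma}{N\kappa^2}\le\delta .
$$

*Step 4: separation.* Average the full-data laws over $\sigma$. The $Z_k$ are then independent, each with density $1/\{1+s(z)\beta\}$ relative to $\mathcal N(0,h)$. The first halves contribute an independent $\mathcal N(0,1/2)$ variable to $W(1)$. Hence
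$$
\bar\theta=\tfrac12+\tfrac12e^{-1/4}\operatorname{Im}(\phi^N),\qquad\phi=E\Big\{\frac{e^{\mathrm iZ}}{1+s(Z)\beta}\Big\}.
$$
As $N\to\infty$, we have $\beta\sim\gamma/(4N)$ and $z_*/\sqrt h\to0$. It follows that
$$
\begin{aligned}
1-\operatorname{Re}\phi&=E\Big\{\frac{1-\cos Z}{1+s(Z)\beta}\Big\}\sim\frac1{4N},\\
\operatorname{Im}\phi&=-\frac{\beta}{1-\beta^2}E\{s(Z)\sin Z\}\sim-\beta E|Z|\sim-\frac{\gamma}{4N\sqrt{\pi N}} .
\end{aligned}
$$
Thus $|\phi|^N\to e^{-1/4}$ and $N\arg\phi\sim-\gamma/(4\sqrt{\pi N})$. Since $\theta(P_\circ)=1/2$,
$$
\theta(P_\circ)-\bar\theta\sim\frac{\gamma}{8\sqrt{e\pi N}} .
$$
For $N_0$ large enough, this difference is at least $c_\kappa\sqrt\delta$ for every $\delta\in(0,1]$. Lemma 4 completes the proof. ∎
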